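# A Short Proof of Fujishige's Theorem on Submodular Functions on Crossing Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a submodular function on a crossing family $\mathcal F$ of subsets of a finite set $E$, with $E\in\mathcal F$, and assume that the polyhedron

$$B(f)=\{x\in R^E \mid x(X)\le f(X)\ (X\in\mathcal F),\ x(E)=f(E)\}$$

is nonempty. Fujishige proved that $B(f)$ is the base polyhedron of a submodular function on a distributive lattice, and that this function is integer-valued when $f$ is. We derive the whole statement from one elementary lemma on the constraints that are tight at a single point. The same argument yields a minimization formula for the function.

## 1. Introduction

Consider a crossing family $\mathcal F$ on a finite set $E$, with $E\in\mathcal F$, and a submodular function $f$ on $\mathcal F$. Assume that the polyhedron

$$B(f)=\{x\in R^E \mid x(X)\le f(X)\ (X\in\mathcal F),\ x(E)=f(E)\} \tag{1.1}$$

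is nonempty; it may be unbounded. Put

$$f^*(X)=\sup\{x(X)\mid x\in B(f)\}\quad (X\subseteq E),\qquad \mathcal D=\{X\subseteq E\mid f^*(X)<+\infty\}. \tag{1.2}$$

Fujishige [6, Theorem 4.3] showed that $\mathcal D$ is a distributive lattice, that $f^*$ is submodular on $\mathcal D$ and has base polyhedron $B(f)$, and that $f^*$ is integer-valued on $\mathcal D$ if $f$ is integer-valued.

Our purpose is to give a short proof of this theorem. Given $X,Y\in\mathcal D$, we maximize $x(X)+x(Y)$ over $B(f)$ and show that an optimal point also maximizes each of $x(X\cap Y)$ and $x(X\cup Y)$. The lattice property, submodularity and integrality then follow together. Sections 3 and 4 contain the entire proof. Section 5, which is not needed for it, recovers the explicit formula for $f^*$.

The proof in [6] uses LP duality and the tree representation of cross-free families of Edmonds and Giles [1] to obtain two successive minimization formulas. It then proves a submodular inequality for each by repeated uncrossing. The bi-truncation approach of Frank and Tardos [5] also builds $f^*$ in two stages, each a truncation of Dilworth type; see [3] and [7, Chapter 49] for textbook accounts. Another route goes through uncrossed optimal dual solutions, as in the work of Frank, Király, Pap and Pritchard [4] on total dual laminarity. The present proof needs no truncation theorem, dual solution, tree representation or uncrossing procedure. The submodularity of $f$ enters once, for a single pair of tight sets. On the other hand, the earlier methods also decide whether $B(f)$ is nonempty, a question we do not treat.

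The ingredients have precedents. The closest is the work of Frank [2], who uses exchanges governed by tight sets and passes from a crossing family to an intersecting family by taking intersections of members. The decomposition in Lemma 3.1 is essentially a tree-composition in the sense of [3]. Testing submodularity with the objective $x(X)+x(Y)$ is also a known device (cf. [4]). What we contribute is the arrangement: the two-stage construction is applied only to the tight sets at one optimal point, where it reduces to the distributive law and a counting identity. The descriptions of [2]–[5] and [7] given here are largely from memory, and none of these works is used in the proofs.

## 2. Definitions and Preliminaries

Throughout, $E$ is a nonempty finite set and $R$ is the set of reals. For $x\in R^E$ and $X\subseteq E$ we write $x(X)=\sum_{e\in X}x(e)$. The unit vector of $u\in E$ is $\chi_u$. The blocks of a partition are nonempty, so the partition of $\emptyset$ has no blocks.

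Subsets $S,T$ of $E$ *cross* when none of $S\cap T$, $S-T$, $T-S$, $E-(S\cup T)$ is empty. We call $\mathcal F\subseteq 2^E$ a *crossing family*, and $f:\mathcal F\to R$ a *submodular function* on it, when every crossing pair $S,T\in\mathcal F$ satisfies $S\cap T,\ S\cup T\in\mathcal F$ and

$$f(S\cap T)+f(S\cup T)\le f(S)+f(T). \tag{2.1}$$

By a *distributive lattice* we mean a family of subsets of $E$ closed under union and intersection. A submodular function on a distributive lattice must satisfy (2.1) for all pairs of members. If the lattice contains $E$, the polyhedron defined as in (1.1) is called the *base polyhedron* of the function.

We use one outside fact: a linear function that is bounded above on a nonempty polyhedron in $R^E$ attains its maximum there (see [8, Chapter 7]).

From now on $\mathcal F$, $f$, $f^*$ and $\mathcal D$ are as in Section 1. In particular, $E\in\mathcal F$ and $B(f)\ne\emptyset$.

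## 3. Sets Separated by Tight Constraints

Fix $z\in B(f)$, and call $T\in\mathcal F$ *tight* if $z(T)=f(T)$. The set $E$ is tight. We have the following standard property:

$$S,T\text{ tight},\quad S\cap T\neq\emptyset,\quad S\cup T\ne E\quad\Longrightarrow\quad S\cap T,\ S\cup T\text{ tight}. \tag{3.1}$$

This is trivial if one of $S,T$ contains the other. Otherwise they cross, and equality must hold throughout

$$f(S)+f(T)=z(S\cap T)+z(S\cup T)\le f(S\cap T)+f(S\cup T)\le f(S)+f(T).$$

Because $E$ is tight, (3.1) shows that the union of any two tight sets with a common element is tight.

**Lemma 3.1:** Let $Z\subseteq E$. Suppose that for all $u\in Z$ and $v\in E-Z$ some tight set contains $u$ but not $v$. Then $f^*(Z)=z(Z)$, and this number is an integer if $f$ is integer-valued.

(Proof) Call a nonempty intersection of one or more tight sets a *cell*. If two cells $\bigcap_i S_i$ and $\bigcap_j T_j$ have a common element, then every $S_i\cup T_j$ is tight, so their union

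$$\Big(\bigcap_i S_i\Big)\cup\Big(\bigcap_j T_j\Big)=\bigcap_{i,j}\,(S_i\cup T_j) \tag{3.2}$$

is a cell. By hypothesis, each $u\in Z$ lies in a cell contained in $Z$, namely the intersection of all tight sets containing $u$. Hence the maximal cells contained in $Z$ form a partition of $Z$.

Write any cell as $C=T_1\cap\dots\cap T_k$, with tight sets $T_j$ and with $k\ge1$ as small as possible. Any two of the $T_j$ have union $E$, since otherwise, by (3.1), their intersection could replace them both. So $E-C$ is the disjoint union of the sets $E-T_j$, and every $x\in B(f)$ satisfies

$$x(C)=\sum_{j=1}^k x(T_j)-(k-1)\,x(E)\ \le\ \sum_{j=1}^k f(T_j)-(k-1)f(E), \tag{3.3}$$

with equality for $x=z$. Summing (3.3) over the maximal cells in $Z$ gives $x(Z)\le z(Z)$ for all $x\in B(f)$. It also expresses $z(Z)$ as an integer combination of values of $f$. Q.E.D.

## 4. The Submodular Function on the Distributive Lattice

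**Theorem 4.1:** If $X,Y\in\mathcal D$, then $X\cap Y,\ X\cup Y\in\mathcal D$ and

$$f^*(X\cap Y)+f^*(X\cup Y)\le f^*(X)+f^*(Y). \tag{4.1}$$

If $f$ is integer-valued, then $f^*(X)$ is an integer for every $X\in\mathcal D$.

(Proof) The function $x(X)+x(Y)$ is bounded above on $B(f)$, so it attains its maximum at some $z\in B(f)$. Let $Z$ be either $X\cap Y$ or $X\cup Y$, and take $u\in Z$ and $v\in E-Z$. Then $u$ belongs to more of the two sets $X,Y$ than $v$ does, so for $\varepsilon>0$ the point

$$z'=z+\varepsilon(\chi_u-\chi_v) \tag{4.2}$$

has a larger objective value than $z$. Now $z'(E)=z(E)$, and $z'(T)>z(T)$ only when $T$ contains $u$ but not $v$. If no such $T$ were tight at $z$, then $z'$ would lie in $B(f)$ for small $\varepsilon$, contrary to the choice of $z$.

Lemma 3.1 therefore applies to both choices of $Z$. Thus $f^*(X\cap Y)$ and $f^*(X\cup Y)$ are finite, and

$$f^*(X\cap Y)+f^*(X\cup Y)=z(X\cap Y)+z(X\cup Y)=z(X)+z(Y)\le f^*(X)+f^*(Y).$$

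Taking $Y=X$, we get the integrality of $f^*(X)$ from the same lemma. Q.E.D.

By (1.2), we have $f^*(\emptyset)=0$ and $f^*(E)=f(E)$, and every $x\in B(f)$ satisfies $x(X)\le f^*(X)$ for $X\in\mathcal D$. Conversely, $\mathcal F\subseteq\mathcal D$ and $f^*\le f$ on $\mathcal F$, so these inequalities, together with $x(E)=f^*(E)$, imply the constraints of (1.1). This completes the proof of Fujishige's theorem.

**Theorem 4.2** (Fujishige [6])**:** Let $f$ be a submodular function on a crossing family $\mathcal F\subseteq 2^E$, with $E\in\mathcal F$ and $B(f)\ne\emptyset$, and define $f^*$ and $\mathcal D$ by (1.2). Then $\mathcal D$ is a distributive lattice containing $\emptyset$ and $E$, the function $f^*$ is submodular on $\mathcal D$, and

$$B(f)=\{x\in R^E\mid x(X)\le f^*(X)\ (X\in\mathcal D),\ x(E)=f^*(E)\}. \tag{4.3}$$

If $f$ is integer-valued, so is $f^*$ on $\mathcal D$.

## 5. Explicit Expressions for the Function

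We keep the assumptions of Theorem 4.2. A minimum over the empty set is $+\infty$.

A *representation* of $Z\subseteq E$ consists of a partition $\{C_i\mid i\in I\}$ of $Z$ and, for each $i\in I$, sets $T_{i1},\dots,T_{ik_i}\in\mathcal F$ ($k_i\ge1$) whose complements are pairwise disjoint and have union $E-C_i$.

**Theorem 5.1:** For every $Z\subseteq E$,

$$f^*(Z)=\min\ \sum_{i\in I}\Big(\sum_{j=1}^{k_i}f(T_{ij})-(k_i-1)f(E)\Big), \tag{5.1}$$

where the minimum is over all representations of $Z$.

(Proof) The inequality (3.3) does not use tightness, so every representation gives an upper bound on $f^*(Z)$. In particular, $Z$ has no representation if $f^*(Z)=+\infty$. If $f^*(Z)$ is finite, take $X=Y=Z$ in the proof of Theorem 4.1. The proof of Lemma 3.1 then supplies a representation of value $z(Z)=f^*(Z)$. Q.E.D.

Complementation turns (5.1) into the form used in [6]. For $X\subseteq E$, let $\hat f(X)$ be the minimum of $\sum_j f(S_j)$ over the partitions $\{S_j\}$ of $X$ into members of $\mathcal F$.

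**Theorem 5.2:** For every $Y\subsetneq E$,

$$f^*(Y)=\min\Big\{\sum_{i\in I}\hat f(X_i)-(|I|-1)f(E)\ \Big|\ \{E-X_i\mid i\in I\}\text{ is a partition of }E-Y\Big\}. \tag{5.2}$$

(Proof) We may assume that $\emptyset\in\mathcal F$ and $f(\emptyset)=0$, since this affects neither the hypotheses, nor $B(f)$, nor $\hat f$. Put $g(E-S)=f(S)-f(E)$ for $S\in\mathcal F$. Then $g$ is submodular on the crossing family of complements of members of $\mathcal F$, with $g(E)=-f(E)$ and $B(g)=-B(f)$. Hence $f^*(Y)=f(E)+g^*(E-Y)$.

Apply (5.1) to $g$ and $Z=E-Y$, writing $C_i=E-X_i$ and $T_{ij}=E-S_{ij}$. For each $i$, the sets $S_{ij}$ are pairwise disjoint members of $\mathcal F$ with union $X_i$, and the $i$-th summand equals $\sum_j f(S_{ij})-f(E)$. Minimizing over the $S_{ij}$ gives (5.2). Q.E.D.

The sets $X_i$ in (5.2) need not belong to $\mathcal F$. Theorem 4.1 of the 1981 version of [6] is printed with that restriction, which has to be dropped. For example, let $E=\{1,2,3,4\}$, and let $\mathcal F$ consist of $E$ and the singletons, with $f(E)=0$ and $f(\{e\})=1$. Then $f^*(\{1,2\})=2$, but no block of a partition of $\{3,4\}$ has its complement in $\mathcal F$.
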